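# The Cost of Rank in Distributional Learning of Simple Context-Free Tree Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasprzik and Yoshinaka learn $r$-substitutable simple context-free tree grammars of rank $r$ from positive data in polynomial time, with a degree that grows with $r$. This paper shows that whether this growth is necessary depends on how the data are measured. We give languages that their construction recovers from a sample of size $n$, but whose grammars all have size at least $n^{r-\varepsilon}$. Hence, if the data are measured against a smallest structurally complete sample, the degrees of the time and data bounds of any learner that outputs such grammars have product at least $r$. If the data are measured against the size and thickness of a target grammar in normal form, the rank can be removed from both degrees. We present a learner whose time bound does not depend on $r$ and whose characteristic samples have size $2^{O(r)}$ times a fixed polynomial. It compares pairs of trees when the target has few small trees, and decodes hints from the sample when it has many. It also shows that the bound on the product is tight up to a constant factor.

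## 1 Introduction

Grammatical inference asks how a grammar can be recovered from examples of its language, and at what cost. Beyond the regular languages, a principal method is *distributional learning*, which observes which parts of the examples can be exchanged for each other. Clark and Eyraud [1] used it to learn substitutable context-free languages from positive data. Yoshinaka [2] carried it over to multiple context-free grammars, and Kasprzik and Yoshinaka [3] to *simple context-free tree grammars* (SCFTGs).

These learners cut every example in all possible ways. A tree of size $n$ can be cut in about $n^{r+1}$ ways into a piece with $r$ holes and a remainder, so the degree of the running time in [3] grows linearly with the rank $r$. Later generalizations [4, 5] also enumerate decompositions with such parameters fixed. So does Kuriyama's recent learner [6], which takes time $n^{O(fb)}$ for fan-out $f$ and branching $b$. The lower bounds in [6] concern a different parameter, the size of an unknown monoid. We know of no earlier result on learning SCFTGs from positive data that either removes the rank from the exponent or shows that it must be there.

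We study this question for learning with characteristic samples [7]. There are two established ways to bound such samples for context-free formalisms, both surveyed in [8]. They lead to opposite answers.

- One may measure the sample against a smallest *structurally complete* sample of the target grammar. Then a learner for the $r$-substitutable class that outputs SCFTGs, with time of degree $d_1$ and data of degree $d_2$ over every alphabet, must have $d_1d_2\ge r$ (Theorem 1 and Corollary 1). No complexity assumption is needed, and $d_1d_2=O(r)$ can be attained.
- One may measure it against the size and *thickness* of the target grammar [9], taken in the normal form of [3]. Then both degrees can be absolute constants (Theorem 2). The rank survives only as a factor $2^{O(r)}$ in the size of the sample.

The lower bound adapts the balanced-factor argument for context-free grammars [10, 11]. The upper bound distinguishes two cases. If the target has few small trees, the learner generates all of them and locates holes by anti-unifying pairs of trees [12]. This moves common material across the boundaries of nonterminals, as in the onward form of transducers [13]. Our main technical result is that small pairs suffice. Its proof uses a covering theorem of Alon and Füredi [14].

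If the target has many small trees, the characteristic sample encodes a hint by means of the expanders and extractors of [15]. This is a coding argument, and we make no claim that it is practical. The hint does, however, survive the addition of arbitrary correct examples, which is the usual safeguard against collusion [7, 16].

Organization of the paper: Section 2 fixes notation and the learning models. Section 3 proves the lower bound, and Section 4 presents the learner. Section 5 concludes.

## 2 Preliminaries

### 2.1 Trees and Stubs

We follow the terminology of [3]. Let $r\ge1$, and let $\Sigma$ be a ranked alphabet with ranks at most $r$. An *$m$-stub*, or stub of rank $m$, is a tree over $\Sigma$ with additional leaves $x_1,\dots,x_m$, which occur once each and in this order. The stub $x_1$ is *trivial*. The size $|s|$ counts the occurrences of symbols of $\Sigma$ in $s$. For a set $D$ of trees, $\|D\|=\sum_{t\in D}|t|$, and $D_{\le n}$ is the set of its members of size at most $n$.

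Positions are sequences of child numbers. A *terminal position* is one that carries a symbol of $\Sigma$. We write $s|_p$ for the subterm at $p$, and $s[z_1,\dots,z_m]$ for the result of substituting stubs $z_i$ for the variables. In both cases the variables are renumbered from left to right. A stub $s$ *occurs* in $s'$ at $p$ if $s'|_p=s[\vec z\,]$ for some $\vec z$. The positions of the $z_i$ are the *holes* of the occurrence. Two occurrences are *disjoint* if they share no terminal position.

An *$m$-environment* $e$ is a tree with exactly one occurrence of an extra symbol $\#_m$ of rank $m$. The tree $e\odot s$ is obtained by replacing the subtree $\#_m(\vec u)$ with $s[\vec u]$.

### 2.2 Simple Context-Free Tree Grammars

An *$r$-SCFTG* $G=\langle\Sigma,N,I,P\rangle$ has nonterminals of rank at most $r$ and a set $I$ of initial symbols of rank $0$. Its rules have the form $A\to z$, where $z$ is a stub over $\Sigma\cup N$ of the same rank as $A$. A derivation step replaces $A(\vec u)$ with $z[\vec u]$. We write $\mathcal L_A$ for the set of stubs over $\Sigma$ derived from $A$, and $\mathcal L(G)=\bigcup_{A\in I}\mathcal L_A$. The size $|G|$ is $|\Sigma|$ plus the number of symbol occurrences in the rules.

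A grammar is *normal* if every rule has one of the forms
$$A\to g(\vec x)\quad(g\in\Sigma),\qquad A\to B(\vec x_1,C(\vec x_2),\vec x_3).$$
As in [3], target grammars are normal. We also assume that they have no useless nonterminals and generate nonempty languages. The *thickness* of such a grammar is $\tau=\max_A\min\{|y| \mid y\in\mathcal L_A\}$. Conjectures need not be normal.

**Definition 1 ([3]).** Two stubs $s,s'$ of the same rank *share an environment* in a set $L$ if $e\odot s,\ e\odot s'\in L$ for some $e$. They are *substitutable* in $L$ if $e\odot s\in L\iff e\odot s'\in L$ for all $e$. A language is *$r$-substitutable* if any two stubs of rank at most $r$ that share an environment in it are substitutable in it. An *$r$-substitutable SCFTG* is an $r$-SCFTG that generates such a language.

### 2.3 Time and Data

A *learner* maps finite sets of trees to SCFTGs. It knows $r$ and $\Sigma$. A finite set $C\subseteq L$ is a *characteristic sample* of $L$ if the learner outputs a grammar for $L$ on every finite $D$ with $C\subseteq D\subseteq L$. A subset of $\mathcal L(G)$ is *structurally complete* if every rule of $G$ is used in some derivation of one of its members.

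For each nonterminal $A$ of a target grammar, choose a stub $s_A\in\mathcal L_A$ and an environment $e_A$ such that $e_A\odot A(\vec x)$ is derivable from an initial symbol. For $A\in I$ take $e_A=\#_0$. For a rule $\rho$, let $s_\rho$ be its right-hand side with every nonterminal $B$ replaced by $s_B$. The *standard sample* $D_*$ given by these choices consists of the trees $e_A\odot s_A$ and $e_A\odot s_\rho$, where $\rho$ ranges over the rules for $A$.

Every standard sample is structurally complete, and it is characteristic for the grammar construction of [3, Lemma 5]. We call it *minimal* if all $s_A$ and $e_A$ have minimum size. Its trees then have size at most $(|N|+2)\tau$.

## 3 A Lower Bound

### 3.1 Languages with Small Samples

A single tree can witness many rules at once, because its $r$ holes can be placed independently. We use this to store $r$ counters in the positions of the holes.

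Fix $q\ge2$ and let $k\ge2$. The alphabet has a symbol $f$ of rank $r$, constants $c_j$, and unary symbols $a_j$ and $b_{j,l}$, for $1\le j\le r$ and $0\le l<q$. Let $\iota_j$ be the $j$-th unit vector of $\mathbb N^r$. The *weight* of $a_j$ is $\iota_j$, that of $b_{j,l}$ is $k^l\iota_j$, and the other symbols have weight zero. The weight of a stub is the sum of the weights of its symbols. Put
$$n=2(k+1)(1+k+\dots+k^{q-1})\le6k^q .$$
Let $L_k$ be the finite set of all trees of weight $(n,\dots,n)$ that have the form
$$w\bigl(f(a_1^{i_1}(c_1),\dots,a_r^{i_r}(c_r))\bigr),\tag{1}$$
where $w$ is a chain of symbols $b_{j,l}$.

**Lemma 1.** *$L_k$ is $m$-substitutable for every $m$.*

*Proof.* Give $f$ and the $b_{j,l}$ sort $0$, and give $a_j$ and $c_j$ sort $j$. Demand sort $0$ at the root and below each $b_{j,l}$. Demand sort $j$ below $a_j$ and at the $j$-th child of $f$. A tree has the form (1) exactly when it meets all these demands.

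Suppose that $e\odot s,\ e\odot s'\in L_k$. Then $s$ and $s'$ have the same weight. If both are nontrivial, their roots have the same sort and they demand the same sort at each variable, since $e$ determines these sorts. Hence they are substitutable.

If $s$ is trivial, then $s'$ has weight zero. Were $s'$ nontrivial, its root would be $f$, of sort $0$, and it would demand a positive sort at its variable. But these two sorts must be equal, because $e\odot x_1\in L_k$. So $s'=s$. □

**Lemma 2.** *$L_k$ has a normal $r$-SCFTG with a standard sample $D_*$ such that $n\le\|D_*\|\le(rq+1)(rn+r+1)$.*

*Proof.* For every symbol $g\ne f$, take a nonterminal $Z_g$ with the rule $Z_g\to g(\vec x)$. For $\vec\imath\in\{0,\dots,n\}^r$, take a nonterminal $A_{\vec\imath}$ of rank $r$. Add $A_{\vec0}\to f(\vec x)$ and, whenever the indices are nonnegative,
$$A_{\vec\imath}\to A_{\vec\imath-\iota_j}(x_1,\dots,Z_{a_j}(x_j),\dots,x_r),\qquad A_{\vec\imath}\to Z_{b_{j,l}}(A_{\vec\imath-k^l\iota_j}(\vec x)).$$
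Finally, add $B_j\to B_{j+1}(x_1,\dots,x_j,Z_{c_{j+1}})$ for $0\le j<r$, where $B_0$ is initial and $B_r=A_{(n,\dots,n)}$. This grammar generates $L_k$.

Let $t_0=f(a_1^n(c_1),\dots,a_r^n(c_r))$. Obtain $t_{j,l}$ from $t_0$ by deleting $k^l$ symbols $a_j$ and putting $b_{j,l}$ on top. Choose
$$s_{A_{\vec\imath}}=f(a_1^{i_1}(x_1),\dots,a_r^{i_r}(x_r)),\qquad e_{A_{\vec\imath}}=\#_r(a_1^{n-i_1}(c_1),\dots,a_r^{n-i_r}(c_r)).$$
Whatever $\vec\imath$ is, each rule for $A_{\vec\imath}$ contributes $t_0$ or some $t_{j,l}$. For $B_j$, choose the environment $\#_j(c_1,\dots,c_j)$ and the stub that completes it to $t_0$. For $Z_g$, choose the environment of an occurrence of $g$ in $t_0$ or in some $t_{j,l}$. Then $D_*$ consists of $t_0$ and the $rq$ trees $t_{j,l}$. □

### 3.2 The Size of Their Grammars

**Lemma 3.** *Every SCFTG $H$ for $L_k$, of any rank and not necessarily normal, satisfies $|H|\ge k^{rq-2}/(8r^2q^2)$.*

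*Proof.* Delete useless symbols. All stubs derived from one nonterminal have the same weight, since they share an environment in $L_k$. Thus every symbol in a rule, and every subterm of a right-hand side, has a well-defined weight. Let $\Omega$ be the set of these weights. Then $|\Omega|\le2|H|$.

For $v\in\{1,\dots,k\}^{r\times q}$, let $W(v)$ be the concatenation, in a fixed order, of the chains $b_{j,l}^{v_{j,l}}$. Its length lies between $2$ and $rqk$, and its weight determines $v$. Put $\bar v_{j,l}=k+1-v_{j,l}$. For any $v,v'$, the chain
$$w=W(v)\,W(v')\,W(\bar v)\,W(\bar v')$$
has weight $(n,\dots,n)$. Call its four factors *blocks*, and fix a derivation of $w(f(c_1,\dots,c_r))$.

A *piece* is the set of nodes produced in this derivation by an occurrence of a symbol, or by an occurrence of a subterm of a right-hand side. A nonempty piece is connected. It therefore meets $w$ in an interval, whose weight lies in $\Omega$.

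The piece of a nonterminal is that of the right-hand side which replaces it. The piece of a subterm $X(z_1,\dots,z_m)$ splits into the pieces of $X,z_1,\dots,z_m$. At most two of these meet $w$, because the pieces of different $z_i$ lie in disjoint subtrees.

Descend from the whole tree to a piece that contains a block while none of its parts does. Its interval is the union of two intervals, neither of which contains a block. So it consists of one block, a proper suffix of the preceding block and a proper prefix of the following block. The last two may be empty.

The whole block depends on one of $v,v'$, and its neighbours depend only on the other. Hence $(v,v')$ can be recovered from the number of the block, the other vector, the lengths of the suffix and the prefix, and an element of $\Omega$. This gives
$$k^{2rq}\le4\cdot k^{rq}\cdot(rqk)^2\cdot|\Omega| .\qquad\square$$

Choosing $q>2/\varepsilon$ and letting $k$ grow, we obtain the following.

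**Theorem 1.** *For every $r\ge1$ and $\varepsilon>0$ there is an alphabet over which there are normal $r$-substitutable SCFTGs $G_*$ with arbitrarily large standard samples $D_*$, such that every SCFTG for $\mathcal L(G_*)$ has size at least $\|D_*\|^{r-\varepsilon}$.*

Thus no learner that outputs SCFTGs and succeeds on all the samples of [3] runs in time $O(\|D\|^{r-\varepsilon})$ over every alphabet. Membership queries would not help, since the obstacle is the size of the output. The exponent in Theorem 1 is optimal up to an additive $2$.

**Proposition 1.** *If a normal $r$-substitutable SCFTG has a structurally complete sample of size $n$, then its language has a normal $r$-SCFTG with at most $(n+1)^{r+2}$ rules and thickness at most $n$.*

*Proof.* The members of each $\mathcal L_A$ are substitutable for one another. Merge nonterminals whose stubs are substitutable, and choose one stub for each merged nonterminal. If we put these stubs in place of the nonterminals, every derivation starts in the language and only exchanges substitutable stubs. So the language is unchanged.

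Every rule is used in deriving some sample tree. After merging, the rule is determined by at most $r+2$ nodes of the sample: the root and the holes of the stub derived from $A$, and, for a rule of the second form, the root of the stub derived from $C$. Also, every nonterminal derives a stub that occurs in the sample. □

## 4 Learning with Degrees Independent of the Rank

The targets in Section 3 have large grammars. We now show that if the sample may grow with the grammar, the rank can be removed from the exponent.

Fix a normal $r$-substitutable SCFTG $G_*=\langle\Sigma,N,I,P\rangle$ with language $L_*$ and thickness $\tau$, and fix a minimal standard sample $D_*$. In this section, "polynomial" always means a polynomial that does not depend on $r$.

### 4.1 Grammars from Selected Stubs

Let $K\subseteq L_*$ be finite, and let $S$ be a finite set of nontrivial stubs of rank at most $r$. The $r$-SCFTG $\mathcal G(K,S)$ has nonterminals $[\![s]\!]$ for $s\in S\cup K$. Those with $s\in K$ are initial. It has the rule $[\![s]\!]\to z$ whenever there is $s'\in S\cup K$ such that

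- $s'=s$, or $s$ and $s'$ share an environment in $K$; and
- $z$ arises from $s'$ by replacing at most two disjoint occurrences of stubs from $S$ with their nonterminals.

An occurrence of a given stub is determined by its root. So this grammar can be built in time polynomial in the total size of $K$ and $S$. Enlarging $K$ or $S$ never removes a rule.

**Lemma 4.** *We have $K\subseteq\mathcal L(\mathcal G(K,S))\subseteq L_*$. The second inclusion is an equality if $D_*\subseteq K$ and $S$ contains all stubs $s_A$ and $s_\rho$.*

*Proof.* The argument is that of [3, Lemmas 4 and 5]. The rules $[\![t]\!]\to t$ give the first inclusion. For the second, replace each $[\![s]\!]$ in a derivation by $s$. The first tree is in $K$, and each step exchanges substitutable stubs. Under the last hypothesis, the map $A\mapsto[\![s_A]\!]$ sends the rules and initial symbols of $G_*$ to rules and initial symbols of $\mathcal G(K,S)$. □

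Superfluous stubs are therefore harmless. The task is to find a sufficient set $S$ quickly.

### 4.2 Comparing Pairs of Trees

A *pattern* is a stub of rank $0$ or $1$. A stub $z$ is an *instance* of a pattern $\pi$ if $z=\pi$, or if $\pi$ has rank $1$ and $z=\pi[z']$ for some stub $z'$. This relation is transitive.

A *conflict* of two trees is a position at which their labels differ, while their labels agree at all its proper prefixes. The *hull* $u\vee u'$ is defined as follows. If $u=u'$, it is $u$. Otherwise it is $u$ with a variable placed at the longest common prefix of all conflicts. This is the deepest position outside whose subtree $u$ and $u'$ coincide. It is also the longest common prefix of the leftmost and the rightmost conflict. Instances and hulls of tuples are taken coordinatewise.

**Lemma 5.** *Let $y$ be a stub and let $\vec u,\vec u'$ be tuples of trees. If $y[\vec u]$ and $y[\vec u']$ are instances of a pattern $\pi$, then so is $y[\vec u\vee\vec u']$.*

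*Proof.* Let $z=y[\vec u\vee\vec u']$. The two trees are $z[\vec v]$ and $z[\vec v']$, where $v_i\vee v_i'=x_1$ for all $i$. If $z$ has no variable, there is nothing to show. Otherwise the trees differ, so $\pi$ has a variable at some position $p$.

If $p$ were incomparable with the position of $x_i$ in $z$, we would have $v_i=v'_i$. If it were strictly below that position, we would have $v_i\vee v'_i\ne x_1$. Hence $p$ is a prefix of every variable position of $z$, and $z=\pi[z|_p]$. □

Taking $y=x_1$ shows that the hull is the least general common pattern of two trees.

**Definition 2.** A nontrivial stub $s$ of rank at most $r$ is *visible* in $K$ if $s[\vec v]$ and $s[\vec v']$ are subtrees of members of $K$ for some tuples with $v_i\vee v'_i=x_1$ for all $i$. We write $Vis(K)$ for the set of visible stubs.

*Example 1.* The trees $f(a,g(b,c))$ and $f(a,g(c,b))$ have the hull $f(a,x_1)$. They make both $f(a,x_1)$ and $f(a,g(x_1,x_2))$ visible. They do not make $f(x_1,x_2)$ visible.

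**Lemma 6.** *$Vis(K)$ can be computed in time $4^r$ times a polynomial in $\|K\|$.*

*Proof.* Fix two subtrees $t,t'$, and consider the stubs $s$ that they make visible. If $t=t'$, then $s=t$. Otherwise $s$ has a variable, and by Lemma 5 it is an instance of $c=t\vee t'$.

Either $s=c$, or $s=c[g(s_1,\dots,s_m)]$. In the second case $g$ is the label of both trees at the hole of $c$, and each $s_j$ arises in the same way from the $j$-th pair of children. At least two of these pairs differ, and each differing pair contributes a variable.

So a stub of rank at most $r$ takes the first alternative at most $r$ times and the second at most $r-1$ times. It is determined by fewer than $2r$ binary choices. □

### 4.3 Small Witnesses for Hulls

We next describe the arguments that a nonterminal can receive. A *history* starts at an initial symbol with the empty tuple. A step from $A$ with the tuple $(\vec u_1,\vec u_2,\vec u_3)$ uses a rule $A\to B(\vec x_1,C(\vec x_2),\vec x_3)$ in one of two ways:

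- it chooses $y\in\mathcal L_C$ and moves to $B$ with the tuple $(\vec u_1,y[\vec u_2],\vec u_3)$; or
- it chooses $y\in\mathcal L_B$ and moves to $C$ with the tuple $\vec u_2$.

We call $y$ the *side stub* of the step. The *length* of a history is its number of steps, and its *cost* is the total size of its side stubs. Let $Arg_A$ be the set of tuples with which histories reach $A$.

If a history of cost $\kappa$ reaches $A$ with $\vec u$, then $\sum_i|u_i|\le\kappa$. By induction on the history, there is also a 1-stub $c$ such that
$$c[y[\vec u]]\in L_*\quad\text{and}\quad|c[y[\vec u]]|=\kappa+|y|\qquad\text{for all }y\in\mathcal L_A.\tag{2}$$

Put $\mu=2^{r+1}|N|\tau$. We say that two stubs *agree* on a set of positions if they have the same labels there, including the indices of variables.

**Lemma 7.** *Let $y\in\mathcal L_A$, and let $Q$ be a prefix-closed set of positions of $y$. Some $\hat y\in\mathcal L_A$ with $|\hat y|\le\mu\max\{1,|Q|\}$ agrees with $y$ on $Q$.*

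*Proof.* Take a smallest $\hat y\in\mathcal L_A$ that agrees with $y$ on $Q$, and a derivation tree for it. Each node of the derivation tree yields an occurrence of a nontrivial stub in $\hat y$. Mark the node if the root of that occurrence is in $Q$.

The stub of an unmarked node can be exchanged without affecting $Q$, so it has size at most $\tau$. This settles the case $Q=\emptyset$.

Otherwise the marked nodes form a subtree that contains the root. The first child of a marked inner node is marked, so this subtree has at most $|Q|$ leaves. It therefore splits into fewer than $2|Q|$ non-branching paths.

Along one such path, the occurrences have the same root and the same terminal positions in $Q$. Hence they have the same holes in $Q$. Label each node of the path with its nonterminal and the set of indices of its holes that lie in $Q$. If two nodes had the same label, we could replace the stub of the upper one by that of the lower one. This would preserve agreement on $Q$ and reduce the size.

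So each path has at most $2^r|N|$ nodes. Each marked node is a leaf or has at most one unmarked child. Thus $|\hat y|\le2|Q|\cdot2^r|N|\cdot\tau$. □

Let $\vec u,\vec u'\in Arg_A$. We say that $\vec v\in Arg_A$ *replaces $\vec u$ against $\vec u'$* if $\vec u$ is an instance of $\vec v\vee\vec u'$. By Lemma 5, this relation is transitive for fixed $\vec u'$. The next two lemmas find cheap replacements, first by shrinking side stubs and then by deleting steps. Put
$$\lambda=9r\mu^3,\qquad T=2^{8r}|N|,\qquad R=4(2r+1)(r+1)\lambda T,$$
$$\sigma_0=2T\bigl(2r(2R+1)+2r+2\bigr).$$

**Lemma 8.** *Let $\vec u,\vec u'\in Arg_A$. If $\vec u$ has a history of length $\sigma$, then some tuple with a history of cost at most $\lambda\sigma$ replaces $\vec u$ against $\vec u'$.*

*Proof.* Suppose that a prefix-closed set $Q_i$ of positions of $u_i$ has been chosen for each $i$. Each side stub occurs either inside one $u_i$ or in none of them. Shrink it by Lemma 7, preserving those of its positions that lie in the relevant $Q_i$.

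A position of $u_i$ is a terminal position of one side stub and a hole of at most one other. So the new history ends in a tuple $\vec v$ such that $v_i$ agrees with $u_i$ on $Q_i$ and
$$|v_i|\le\mu(\sigma+2|Q_i|).$$
Its cost is at most $\mu(\sigma+2\sum_i|Q_i|)$.

If $u_i=u_i'$, take $Q_i=\emptyset$. Otherwise let $d,d'$ be the leftmost and the rightmost conflict of $u_i$ and $u'_i$, named so that $|d|\le|d'|$. It suffices that $v_i$ and $u'_i$ have a conflict at a prefix of $d$ and a conflict at a prefix of $d'$. The hole of $v_i\vee u'_i$ is then at or above that of $u_i\vee u'_i$.

There is a conflict at a prefix of $d$ if $d\in Q_i$. There is also one if $|v_i|\le|d|$, because $d$ is then a position of $u'_i$ but not of $v_i$. The same holds for $d'$. We may therefore choose $Q_i$ as follows.

- If $|d|\ge\mu\sigma$, take $Q_i=\emptyset$.
- If $|d|<\mu\sigma$ and $|d'|\ge3\mu^2\sigma$, take the prefixes of $d$. Then $|v_i|\le3\mu^2\sigma$.
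- Otherwise take the prefixes of $d$ and of $d'$.

In every case $|Q_i|\le4\mu^2\sigma$, so the cost is at most $9r\mu^3\sigma$. □

**Lemma 9.** *Let $\vec u,\vec u'\in Arg_A$. If $\vec u$ has a history of length $\sigma>\sigma_0$ and cost at most $\lambda\sigma$, then some tuple with a cheaper history replaces $\vec u$ against $\vec u'$.*

*Proof.* Write trees as words in the usual term notation, treating "$g($" as one letter and writing constants as $g()$. Each node contributes at most $r+1$ letters. No tree word is a proper prefix or suffix of another.

If a 1-stub $c$ has the word $c^-x_1c^+$, then a tree is an instance of $c$ exactly when its word begins with $c^-$ and ends with $c^+$. This follows by matching brackets, by induction on the depth of the variable. It therefore suffices to find a cheaper history ending in a tuple $\vec v$ with the following property:

(∗) If $u_i\ne u'_i$, then the longest common prefix of the words $v_i,u_i'$ is no longer than that of $u_i,u'_i$, and likewise for suffixes.

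Indeed, $c=v_i\vee u'_i$ then has rank $1$, and $u_i$ begins with $c^-$ and ends with $c^+$.

*States.* For $u_i\neq u_i'$, call *critical* the first letter of $u_i$ that differs from $u'_i$ when reading from the left, and the first when reading from the right. *Protect* all letters of $u_i$ within distance $R$ of a critical letter. At most $2r(2R+1)$ letters are protected. The maximal protected and unprotected factors of the words $u_i$ are called *zones*. There are at most $5r$ zones.

Colour the letters of the side stubs as follows. Each protected letter gets a colour of its own. Each other letter that ends up in $\vec u$ is coloured by its zone. All remaining letters get the colour $\bot$.

The *trace* of a word is its sequence of colours with consecutive repetitions collapsed. The *state* at a point of the history consists of the current nonterminal and the traces of the current trees. A coloured step and the state before it determine the state after it.

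A stretch of steps that writes no protected letter passes through at most $T$ different states. To see this, note that a current tree either has trace $\bot$ or survives as a factor of some $u_i$. The surviving factors appear in left-to-right order, and those in the same word are separated by letters not yet written. Their intersections with a protected zone are thus the maximal runs of already written letters of that zone. These runs do not change during the stretch.

The state is therefore determined by the nonterminal, the set of surviving coordinates, and the zones of the first and last letters of the surviving trees. These zones form a nondecreasing sequence of at most $2r$ numbers from $\{1,\dots,5r\}$. This leaves at most $|N|\cdot2^r\cdot2^{7r}=T$ possibilities.

*Loops.* Take $\lfloor\sigma/T\rfloor$ disjoint blocks of $T$ consecutive steps. At most $\sigma/(4T)$ of them cost more than $4\lambda T$, and at most $2r(2R+1)$ write a protected letter. Since $\sigma>\sigma_0$, we can choose $2r+1$ blocks that do neither. In each of them choose a *loop*, that is, a nonempty stretch that begins and ends in the same state.

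For $\xi\in\{0,1\}^{2r+1}$, delete the loops selected by $\xi$. The result is a history, and every remaining step is taken in its original state. In particular, only trees with trace $\bot$ are discarded, and the final traces are unchanged.

The resulting words $v_i$ therefore have the same sequence of zones as before. The protected zones are intact. Each unprotected zone is shorter by the number of its letters that the deleted loops wrote. These loops wrote at most $R$ letters altogether.

*Shifts.* Consider a letter that is critical from the left, at index $a$ of the word $U=u_i$. Let $U'=u'_i$ and $V=v_i$. The zone of this letter moves $\ell(\xi)$ places to the left, where $\ell$ is a linear form with $0\le\ell(\xi)\le R$.

Suppose that (∗) fails here, so that $V$ and $U'$ agree on their first $a$ letters. Then $\ell=\ell(\xi)$ is positive. So an unprotected zone precedes the critical letter, and $a>R$. Also $a+\ell$ is at most the length of $U$. Otherwise the protected zone would reach the end of $U$, and $V$ would have fewer than $a$ letters. It follows that
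$$U'[j]=U[j+\ell]\qquad\text{for }a-R\le j\le a.\tag{3}$$
Condition (3) mentions only $U$, $U'$ and $\ell$, and at most one $\ell\in\{1,\dots,R\}$ satisfies it. For if $\ell<\ell'$ both did, then, since $U$ and $U'$ agree before $a$,
$$U'[a]=U[a+\ell]=U'[a+\ell-\ell']=U[a+\ell-\ell']=U'[a-\ell']=U[a],$$
contrary to the choice of $a$. Letters that are critical from the right are treated symmetrically.

Thus all $\xi$ that violate (∗) lie on at most $2r$ affine hyperplanes, none of which contains the origin. By the theorem of Alon and Füredi [14], at least $m$ such hyperplanes are needed to cover $\{0,1\}^m\setminus\{0\}$. So some $\xi\ne0$ satisfies (∗). Its history is cheaper, because side stubs are nontrivial. □

Put $\kappa=\lambda\sigma_0$. A *frame* of $A$ is a tuple $\vec v\vee\vec v'$, where $\vec v,\vec v'\in Arg_A$ have histories of cost at most $\kappa$. Each pattern in a frame has size at most $\kappa$.

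**Lemma 10.** *Any two tuples $\vec u,\vec u'\in Arg_A$ are instances of a common frame of $A$.*

*Proof.* Take a cheapest history whose tuple $\vec v$ replaces $\vec u$ against $\vec u'$, and let $\sigma$ be its length. By transitivity and Lemma 8, its cost is at most $\lambda\sigma$. By Lemma 9, $\sigma\le\sigma_0$. In the same way, find $\vec v'$ with a history of cost at most $\kappa$ that replaces $\vec u'$ against $\vec v$.

Both $\vec v$ and $\vec u'$ are instances of $\vec v\vee\vec v'$. By Lemma 5, so is $\vec v\vee\vec u'$, and hence so is $\vec u$. □

### 4.4 Targets with Few Small Trees

Put $\nu=\mu(\kappa+1)$ and $n_0=\kappa+2\nu$. Note that $n_0$ is polynomial in $2^r|N|\tau$.

**Lemma 11.** *If $n\ge n_0$ and $K=(L_*)_{\le n}$, then $\mathcal G(K,Vis(K))$ generates $L_*$.*

*Proof.* We simulate a nonterminal together with a frame. The frame of one nonterminal may take over the top of the stub derived by another, so we must also derive subterms of stubs.

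For $y\in\mathcal L_A$ and a terminal position $p$ of $y$, let $Top(y,p)$ be the set of positions of $y$ that are not strictly below $p$. Call $(y,p)$ *shallow* if $|Top(y,p)|\le\kappa+1$. A *model* of $(y,p)$ is a stub $\hat y\in\mathcal L_A$ of size at most $2\nu$ that agrees with $y$ on $Top(y,p)$. By Lemma 7, every shallow pair has a *small* model, meaning one of size at most $\nu$.

Let $\vec\beta=\vec u\vee\vec u'$ be a frame of $A$, where $\vec u$ and $\vec u'$ have histories of cost at most $\kappa$. Applying (2) to both tuples shows that $\hat y[\vec\beta]|_p\in Vis(K)$ for every model $\hat y$. Applying it to $\vec u$ shows that the stubs obtained in this way from two models of $(y,p)$ share an environment in $K$. Their nonterminals therefore derive each other.

We claim that for every shallow pair $(y,p)$ with $y\in\mathcal L_A$, every model $\hat y$ of it, and every frame $\vec\beta$ of $A$,
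$$[\![\,\hat y[\vec\beta]|_p\,]\!]\Rightarrow^* y[\vec\beta]|_p .\tag{4}$$
We use induction on $|y|$. By the preceding paragraph, it suffices to prove (4) for one model. If $|y|=1$, take $y$ itself.

Otherwise $y=y_B[\vec x_1,y_C[\vec x_2],\vec x_3]$ for some rule, with $y_B\in\mathcal L_B$ and $y_C\in\mathcal L_C$. Split $\vec u$, $\vec u'$ and $\vec\beta$ accordingly. Apply Lemma 10 to $\vec u_2$ and $\vec u'_2$, and also to $(\vec u_1,y_C[\vec u_2],\vec u_3)$ and $(\vec u'_1,y_C[\vec u'_2],\vec u'_3)$. By Lemma 5, this gives frames $\vec\gamma$ of $C$ and $\vec\alpha$ of $B$ such that

- $\vec\beta_2$ is an instance of $\vec\gamma$, and
- $(\vec\beta_1,y_C[\vec\beta_2],\vec\beta_3)$ is an instance of $\vec\alpha$.

Let $\pi$ be the pattern of $\vec\alpha$ that corresponds to $y_C[\vec\beta_2]$. Let $o$ be the position of $y_C$ in $y$. There are three cases.

1. *The position $p=o\,p_C$ lies in $y_C$.* Then $(y_C,p_C)$ is shallow. All terminal positions of $y_B$ belong to $Top(y,p)$, so $|y_B|\le\nu$. Let $\hat y_B=y_B$, and let $\hat y_C$ be a small model of $(y_C,p_C)$.

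2. *The position $p$ is a proper prefix of $o$, and $\pi$ has its variable at a terminal position $p_C$ of $y_C$.* Then $(y_B,p)$ is shallow. So is $(y_C,p_C)$, because $Top(y_C,p_C)$ consists of positions of $\pi$. Let $\hat y_B$ and $\hat y_C$ be small models of these pairs.

3. *Neither of the above holds.* Then $p$ is a terminal position of $y_B$, and $(y_B,p)$ is shallow. If $p$ is not a prefix of $o$, the occurrence of $y_C$ lies in $Top(y,p)$. If it is, every terminal position of $y_C$ is a terminal position of $\pi$. Either way $|y_C|\le\nu$. Let $\hat y_C=y_C$, and let $\hat y_B$ be a small model of $(y_B,p)$.

In each case $\hat y=\hat y_B[\vec x_1,\hat y_C[\vec x_2],\vec x_3]$ is a model of $(y,p)$. Let $s=\hat y[\vec\beta]|_p$.

In Cases 1 and 2, $s$ contains an occurrence of $\hat y_C[\vec\gamma]|_{p_C}$, rooted at position $p_C$ of $\hat y_C$. In Cases 2 and 3, $s$ has an occurrence of $\hat y_B[\vec\alpha]|_p$ at its root. In Case 2, agreement on $Top(y_C,p_C)$ gives
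$$\hat y_C[\vec\beta_2]=\pi\bigl[\hat y_C[\vec\beta_2]|_{p_C}\bigr],$$
which shows both that the latter occurrence exists and that the two are disjoint.

The stubs just named are visible, so a rule for $[\![s]\!]$ replaces these occurrences with their nonterminals. By induction, the nonterminals derive $y_C[\vec\gamma]|_{p_C}$ and $y_B[\vec\alpha]|_p$, respectively. A model has the same variables below the distinguished position as the original stub. Hence the result is $y[\vec\beta]|_p$, which proves (4).

Finally, let $A$ be initial, let $\vec\beta$ be empty, and let $p$ be the root. Every $y\in\mathcal L_A$ then gives a shallow pair, and its models belong to $K$. So (4) shows that $y$ is generated. Lemma 4 gives the converse inclusion. □

The set $(L_*)_{\le n}$ may be too large to put into a characteristic sample. The learner can, however, generate it in time polynomial in its size.

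**Lemma 12.** *There is a procedure $\mathrm{Expand}(D,n,M)$ that, for finite $D\subseteq L_*$, returns a subset of $(L_*)_{\le n}$ in time polynomial in $\|D\|$, $n$ and $M$. If $D_*\subseteq D$ and $|(L_*)_{\le n}|\le M$, it returns all of $(L_*)_{\le n}$.*

*Proof.* Call $t'$ a *successor* of $t$ if $|t'|\le n$ and $t'$ arises from $t$ by replacing an occurrence of $s$ with $s'$, where $s$ and $s'$ have rank at most $r$ and share an environment in $D$. The procedure closes $D_{\le n}$ under successors, stopping early once it has $M$ trees. By substitutability, all these trees lie in $L_*$.

Suppose that $D_*\subseteq D$, and take a derivation of a tree of $(L_*)_{\le n}$. Replace every nonterminal $A$ in it by $s_A$. The resulting sequence of trees starts in $D_*$, and each step replaces some $s_A$ with some $s_\rho$. Sizes never decrease, because $s_A$ has minimum size. So the closure is $(L_*)_{\le n}$.

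It remains to list the successors of $t$ without trying all placements of holes. Fix a subtree $v$ of $t$, two trees of $D$, and a position outside whose subtree these two trees coincide. Let $v_1$ and $v_2$ be their subtrees at that position. There are polynomially many such choices. We need all trees $s'[\vec u']$ such that
$$v=s[\vec u'],\qquad v_1=s[\vec u],\qquad v_2=s'[\vec u]$$
for some stubs $s,s'$ of rank at most $r$.

Scan the words of $v$, $v_1$ and $v_2$ from left to right, using three kinds of moves:

- read the same letter in $v$ and $v_1$;
- read a letter of $v_2$ and output it;
- skip a whole subtree in each of the three words, provided that those in $v_1$ and $v_2$ are equal, and output the one in $v$.

The complete scans with at most $r$ moves of the third kind output exactly the required trees. Take as a state the three pointers, the number of moves of the third kind, and the size of the output so far. This gives an acyclic automaton of polynomial size, which can also enforce the size bound on successors.

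Its distinct outputs can be listed with polynomial delay, by a depth-first search over output prefixes that keeps only the prefixes which can be completed. We never need more than $M$ outputs from one automaton. □

### 4.5 Targets with Many Small Trees

We use the explicit expanders and extractors of Guruswami, Umans and Vadhan [15]. Their two main theorems give a constant $a$ such that the following functions exist for all $n\ge2$ and are computable uniformly in time polynomial in $n$. Here the *image* of a set of strings is taken over all values of the second argument.

- **Expander.** For $1\le k\le n$ and $m(k)=2k+\lceil a\log_2n\rceil$, there is $\Gamma_k:\{0,1\}^{n+1}\times\{1,\dots,\Delta\}\to\{0,1\}^{m(k)}$ with $\Delta\le n^a$. The image of any $2^k$ strings has at least $2^{k-1}$ elements.
- **Extractor.** For $2\le2m\le n$, there is $E_m:\{0,1\}^n\times\{1,\dots,\Delta'\}\to\{0,1\}^m$ with $\Delta'\le n^a$. The image of any set of at least $2^{2m}$ strings has more than $2^{m-1}$ elements.

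The first is their expander theorem with $\alpha=1$ and error $1/2$. The second is their extractor theorem with $\alpha=1/2$ and error $1/4$, applied to a uniform distribution on the given set.

**Lemma 13.** *There are a constant $c_0$ and a polynomial-time procedure $\mathrm{Decode}$, which maps sets of $n$-bit strings to lists of $n$-bit strings, with the following property. For all $n\ge2$, $X\subseteq\{0,1\}^n$ and $h\in\{0,1\}^n$, there is $C\subseteq X$ with $|C|\le n^{c_0}$ such that $h\in\mathrm{Decode}(Y)$ for every nonempty $Y$ with $C\subseteq Y\subseteq X$ and $(n|Y|)^{c_0}\le|X|$.*

*Proof.* Say that $Y$ *displays* $z\in\{0,1\}^m$ if $z$ is the bitwise sum of two elements of the image of $Y$ under $E_m$. For each $m$, the set $Y$ displays at most $(n^a|Y|)^2$ strings. If $2^{2m}\le|X|$, the image of $X$ meets each of its own translates. So every $z$ is displayed by a set of at most two members of $X$.

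Encode the strings of length at most $n$ injectively in $\{0,1\}^{n+1}$. For every $k$ with $2^{2m(k)}\le|X|$, every prefix $g$ of $h$, and every $z$ in the image of $g$ under $\Gamma_k$, put into $C$ at most two strings that display $z$. Then $|C|\le2(n+1)n^{a+1}$.

On input $Y$, the procedure takes the least $k$ with $2^{k-1}>(n^a|Y|)^2$. If $2m(k)>n$, it returns the empty list. Otherwise, call a string $g$ *supported* if $Y$ displays its whole image under $\Gamma_k$. By the expander property, fewer than $2^k\le4(n^a|Y|)^2$ strings are supported. So the procedure can list in polynomial time all $n$-bit strings whose prefixes are all supported, by extending prefixes one bit at a time.

For $c_0=10a+10$ we have
$$2^{2m(k)}\le2^{10}n^{10a}|Y|^8\le(n|Y|)^{c_0}.$$
Under the hypothesis of the lemma, this $k$ therefore satisfies $2m(k)\le n$ and was used in building $C$. Hence $h$ is listed. □

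### 4.6 The Learner

Let $n'=n\lceil\log_2(|\Sigma|+1)\rceil$. We identify a tree of size at most $n$ with an $n'$-bit string, by listing its labels in preorder and padding. Algorithm 1 tries both methods for each size $n$. By Lemma 4, it need not know which attempt succeeds.

**Algorithm 1.** Learning $r$-substitutable SCFTGs with a time bound independent of $r$

> **Data:** A finite set $D$ of positive examples
> **Result:** An $r$-SCFTG
> let $K:=D$ and $S:=\emptyset$;
> **for** each $n$ with $4^r\le n\le\|D\|$ **do**
>   let $K_n:=\mathrm{Expand}(D,n,(n'|D|)^{c_0})$;
>   let $K:=K\cup K_n$ and $S:=S\cup Vis(K_n)$;
>   **for** each $h\in\mathrm{Decode}(D_{\le n})$ **do**
>     **if** $h$ encodes a list of nontrivial stubs of rank at most $r$ **then** add them to $S$;
>   **end for**
> **end for**
> output $\mathcal G(K,S)$;

**Theorem 2.** *There is an absolute constant $c$ such that, for every $r\ge1$, Algorithm 1 runs in time $O((\|D\|\log(|\Sigma|+1))^c)$. For every normal $r$-substitutable SCFTG $G_*$ of thickness $\tau$, it has a characteristic sample of size at most $(2^r|G_*|\tau)^c$. On every finite $D\subseteq\mathcal L(G_*)$, its output generates a language between $D$ and $\mathcal L(G_*)$.*

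*Proof.* The time bound follows from Lemmas 6, 12 and 13, because the loop is entered only if $4^r\le\|D\|$. The last assertion follows from Lemma 4.

Let $n$ be the largest of $n_0$, $4^r$ and the length of a self-delimiting binary encoding of the list of all $s_A$ and $s_\rho$. It is polynomial in $2^r|G_*|\tau$. If $L_*$ is finite with $\|L_*\|<n$, then $L_*$ itself is a characteristic sample.

Otherwise there is a set $C_0\subseteq L_*$ with $n\le\|C_0\|\le3n$. If all trees of $L_*$ are smaller than $n$, collect trees until their total size reaches $n$. If some tree has size at least $n$, consider the sequence leading to it in the proof of Lemma 12. This sequence starts at size at most $\tau\le n$ and grows by at most $2\tau$ in each step, so it contains a suitable single tree.

Let $h$ be the encoded list, padded to $n'$ bits. Let $C$ be the set given by Lemma 13 for $h$ and $X=(L_*)_{\le n}$. We claim that $D_*\cup C_0\cup C$, which has the required size, is characteristic.

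Let $D\subseteq L_*$ contain it. Because of $C_0$, the loop reaches $n$. If $|X|\le(n'|D|)^{c_0}$, then $K_n=X$ by Lemma 12, and the output is correct by Lemmas 11 and 4. If $|X|>(n'|D|)^{c_0}$, then $h$ is decoded by Lemma 13, and the output is correct by Lemma 4. □

Algorithm 1 also yields identification in the limit, by a standard delaying argument [17]. The learner keeps its conjecture and parses the examples in order with it. At each stage it spends time linear in the data read so far, and it resumes the computation at the next stage. When it finds a rejected example, it runs Algorithm 1 on all the data and restarts the parsing.

Conjectures never overgenerate. So a wrong conjecture is eventually replaced, and a correct one never is. Once the characteristic sample has appeared, the conjecture changes at most once more. Unlike the learner of [3], this incremental version may temporarily be inconsistent with its data.

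We can now determine the trade-off for structurally complete data.

**Corollary 1.** *Fix $r\ge1$. Suppose that over every alphabet some learner outputs SCFTGs in time $O(\|D\|^{d_1})$ and has, for every normal $r$-substitutable SCFTG, a characteristic sample of size $O(n^{d_2})$. Here $n$ is the size of a smallest structurally complete sample of that grammar, and the hidden constants may depend on $r$ and the alphabet. Then $d_1d_2\ge r$. Algorithm 1 achieves $d_1=O(1)$ and $d_2=O(r)$.*

*Proof.* Given its characteristic sample, such a learner writes a correct grammar of size $O(n^{d_1d_2})$. Standard samples are structurally complete, so Theorem 1 gives $d_1d_2\ge r-\varepsilon$ for every $\varepsilon>0$. For the upper bound, apply Theorem 2 to the grammar of Proposition 1. □

## 5 Conclusion

We have determined how far the dependence on $r$ in the degree of the positive-data learner of [3] can be reduced. On the samples used there, a degree linear in $r$ is unavoidable for every learner that outputs SCFTGs. Polynomially larger samples can only move this cost from time to data. With samples bounded in terms of the size and thickness of the target grammar, both degrees become absolute constants.

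We do not know whether the factor $2^{O(r)}$ in the sample size can be removed. We also do not know whether the coded hints can be avoided. Lemma 11 shows that comparing pairs of trees suffices when the sample contains all small trees, and it remains open whether a subset of size $(2^r|G_*|\tau)^{O(1)}$ always does as well. Finally, our results do not address the second learner of [3], for the finite environment property.
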